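# A UNIFORMLY SMOOTH SPACE WITH NO SPECTRAL CHERNOFF BOUND, AND EXPANDERS THAT ARE NOT SUPEREXPANDERS

Claude

*Autonomous unpublished manuscript*

For a bounded function with values in a Hilbert space, the empirical mean along a reversible Markov chain satisfies a Chernoff bound governed by the spectral gap. For independent samples, a Chernoff bound holds in every 2-smooth Banach space. We show that these two results cannot be combined. We construct a 2-smooth space, with smoothness constant as close to 1 as desired, in which the spectral gap gives no rate of convergence at all. Every sequence of finite connected graphs of bounded degree whose girth tends to infinity embeds coarsely into this space and into its uniformly convex dual. Hence there are expanders which are not superexpanders.

*AMS subject classifications.* 60F10, 60J10, 46B85, 05C48.

*Key words and phrases.* Markov chain, Chernoff bound, spectral gap, uniform convexity, superexpander.

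**1. Introduction.** Consider an irreducible reversible Markov chain $(X_n)$ on a finite set $G$. Write $P$ for its transition matrix, $\pi$ for its stationary distribution and $\varepsilon(P)$ for its spectral gap. Following Gillman (1998), Lezaud (1998) proved that a real function $f$ with $\pi f=0$ and $\|f\|_\infty\le1$ satisfies, for $0<\gamma\le 1$,

$$P_\pi\Big[n^{-1}\sum_{i=1}^n f(X_i)\ge\gamma\Big]\le e^{\varepsilon(P)/5}\exp[-n\gamma^2\varepsilon(P)/12].\tag{1}$$

So about $1/\varepsilon(P)$ steps are worth one independent sample, however large $G$ may be. Refinements are due to León and Perron (2004) and Paulin (2015) and, for nonreversible chains, to Chatterjee (2023) and Zhu (2026). We ask whether this principle remains true when $f$ takes its values in a real Banach space.

For independent samples the natural setting is well known. Given $\kappa\ge1$, a normed space is called *2-smooth with constant $\kappa$* if, for all vectors $a,h$,

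$$\|a+h\|^2+\|a-h\|^2\le2\|a\|^2+2\kappa\|h\|^2,\tag{2}$$

and *2-convex with constant $\kappa$* if

$$\|a+h\|^2+\|a-h\|^2\ge2\|a\|^2+2\kappa^{-1}\|h\|^2.\tag{3}$$

These conditions imply uniform smoothness and uniform convexity, respectively. Under (2), Pinelis (1994) showed that the mean of $n$ independent centered vectors of norm at most 1 exceeds $\gamma$ in norm with probability at most $2\exp(-n\gamma^2/2\kappa)$.

For Markov chains, Kargin (2007) treated Euclidean spaces and Garg, Lee, Song and Srivastava (2018) treated matrices. Naor, Rao and Regev (2020) obtained dimension-free bounds in Hilbert spaces and in $L_p$, $2\le p<\infty$. In their Remark 5 they ask what is required of a Banach space for such bounds to hold.

The question is tied to a problem of metric geometry. Let $(G_m)$ be regular graphs of a fixed degree with $|G_m|\to\infty$, each carrying its simple random walk. For a Banach space $Y$, consider the inequality

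$$\sum_{x,y}\pi(x)\pi(y)\|F(x)-F(y)\|^2\le C\sum_{x,y}\pi(x)P(x,y)\|F(x)-F(y)\|^2,\qquad F:G_m\to Y.\tag{4}$$

In a Hilbert space it holds with $C=1/\varepsilon(P)$. The sequence is an *expander* if the gaps are bounded away from zero. It is a *superexpander* if, for every uniformly convex $Y$, (4) holds with $C$ independent of $m$. Superexpanders were constructed by Lafforgue (2008) and Mendel and Naor (2014). To our knowledge it has remained open whether every expander is one; see Pisier (2010) and Mendel and Naor (2014).

All expanders satisfy (4) in $L_p$ [Matoušek (1997)], in spaces whose unit ball embeds uniformly into a Hilbert space [Ozawa (2004)] and in spaces obtained by complex interpolation with a Hilbert space [Pisier (2010)]. The closest negative results concern nonlinear targets of nonpositive curvature [Kondo (2012), Mendel and Naor (2015)].

We show that no condition of the form (2) with $\kappa>1$ is sufficient for a spectral Chernoff bound. Recall that the girth of a graph is the length of its shortest cycle. The following theorem is proved in Section 3.3.

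**THEOREM 1.1.** *For every $\kappa>1$ there is a separable Banach space $E$, 2-smooth with constant $\kappa$, with the following property. Let $\Delta\ge3$, $n\ge1$ and $0<\gamma<1$. If $G$ is a finite connected $\Delta$-regular graph whose girth is large enough in terms of $\kappa,\Delta,n,\gamma$, then there is $f:G\to E$ with $\pi f=0$ and $\|f\|_\infty\le1$ such that every trajectory of the simple random walk on $G$ satisfies*

$$\Big\|j^{-1}\sum_{i=1}^j f(X_i)\Big\|\ge\gamma\qquad\text{for all }1\le j\le n.$$

REMARK 1. Lubotzky, Phillips and Sarnak (1988) constructed connected 6-regular graphs, with girth tending to infinity, for which every eigenvalue of $P$ other than 1 has modulus at most $\sqrt5/3$. We call them the LPS graphs. They have $\varepsilon(P)>1/4$, and yet the probability of deviation in Theorem 1.1 equals 1.

REMARK 2. The theorem fails for $\kappa=1$, since (2) then forces the parallelogram law. Nor can $E$ be both 2-smooth and 2-convex, since it would then be isomorphic to a Hilbert space [Kwapień (1972)].

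REMARK 3. The space $E$ is built for the purpose, and the girth required grows very fast with $n$. We claim no sharp rate in terms of $|G|$. Section 5 gives the sharp rate in terms of the mixing time.

The same construction settles the geometric problem.

**THEOREM 1.2.** *The space $E$ can be chosen so that $E^*$ is 2-convex with constant $\kappa$ and the following hold both for $Y=E$ and for $Y=E^*$.*

(i) *Let $(G_m)$ be finite connected graphs of uniformly bounded degree whose girth tends to infinity. Then there are maps $F_m:G_m\to Y$ and a function $\omega$ tending to infinity such that, for the graph distance $d$,*

$$\omega(d(x,y))\le\|F_m(x)-F_m(y)\|\le d(x,y)\qquad\text{for all $m$ and all }x,y\in G_m.$$

(ii) *Let $(G_m)$ be $\Delta$-regular graphs, $\Delta\ge3$, with $|G_m|\to\infty$. Suppose that, for each $j$, the number of cycles of length $j$ is $o(|G_m|)$. Then the best constant in (4) tends to infinity.*

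(iii) *The unit sphere of $Y$ is not uniformly homeomorphic to any subset of a Hilbert space.*

Thus the LPS graphs form an expander which is not a superexpander, and no superexpander has girth tending to infinity. Part (iii) contrasts with the theorem of Odell and Schlumprecht (1994) for uniformly convex spaces with an unconditional basis. See Benyamini and Lindenstrauss (2000), Chapter 9, for the general problem.

The paper is organized as follows. Section 2 starts from the positive definite kernel $\rho^{d(x,y)}$ on a tree [Haagerup (1979)]. We approximate it by positive definite kernels of finite range, which depend on a root but only up to a factor close to 1. The tool is the analytic family of uniformly bounded representations of Pytlik and Szwarc (1986); see also Valette (1990). The use of such families to obtain finitely supported approximations goes back to De Cannière and Haagerup (1985).

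Section 3 glues these kernels into a norm. We cut a few trees out of the graph, using balls of random radius as in Calinescu, Karloff and Rabani (2005), and maximize over their centers. That a supremum of uniformly equivalent Hilbert norms is uniformly convex was used by Bader, Furman, Gelander and Monod (2007). Our quadratic forms are far from equivalent, since each ignores most of a large graph. The new point is that the maximizing form at a vector $\mu$ controls the directions where $\mu$ is large, while a small $l_r$ term with $r<2$ controls all the others.

Section 4 proves Theorem 1.2, and Section 5 draws the consequences for simulation.

**2. Norms and kernels on a tree.** For $\mu\in\mathbb R^G$, we write $|\mu|_p$ for the $l_p$ norm with respect to counting measure, and $(e_x)$ for the canonical basis. If $K$ is a symmetric matrix, we put $K(\mu)=\sum_{x,y}K(x,y)\mu_x\mu_y$.

2.1. *Standard facts on norms.* For a vector $a$, let $\xi_a$ be a functional with $\|\xi_a\|=\|a\|$ and $\xi_a(a)=\|a\|^2$. Conditions (3) and (2) imply, respectively,

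$$\|a+h\|^2\ge\|a\|^2+2\xi_a(h)+\kappa^{-1}\|h\|^2,\tag{5}$$

$$\|a+h\|^2\le\|a\|^2+2\xi_a(h)+\kappa\|h\|^2.\tag{6}$$

Indeed, $\|a+sh\|^2\ge\|a\|^2+2s\xi_a(h)$ for all real $s$. So at $s=0$ the function $\|a+sh\|^2$ has right derivative at least $2\xi_a(h)$ and left derivative at most $2\xi_a(h)$. It remains to note that $\|a+sh\|^2-cs^2\|h\|^2$ is convex under (3) for $c=\kappa^{-1}$, and concave under (2) for $c=\kappa$.

The dual norm is given by

$$\|\xi\|^2=\sup_a\,[2\xi(a)-\|a\|^2].\tag{7}$$

Evaluate (7) for $\xi+\zeta$ at $a+h$, and for $\xi-\zeta$ at $a-h$. Under (3) this gives

$$\|\xi+\zeta\|^2+\|\xi-\zeta\|^2\le\sup_{a,h}\,[4\xi(a)+4\zeta(h)-2\|a\|^2-2\kappa^{-1}\|h\|^2]=2\|\xi\|^2+2\kappa\|\zeta\|^2.$$

So the dual of a 2-convex space is 2-smooth with the same constant [see Ball, Carlen and Lieb (1994)]. Both (2) and (3) pass to $l_2$-sums.

2.2. *Analytic perturbation of Haagerup's kernel.*

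**LEMMA 2.1.** *Let $0<\rho<1$ and $0<\eta\le1/2$. There is an integer $\ell\ge1$ such that, to each finite tree $T$ and each root $o\in T$, one can attach a real symmetric matrix $K_o$ on $T$ with these properties.*

(a) *$K_o(x,y)$ depends only on $\rho$, $\eta$ and the mutual distances of $o,x,y$.*

(b) *$|K_o(x,y)-\rho^{d(x,y)}|\le2\eta$, and $K_o(x,y)=0$ if $d(x,y)>\ell$.*

(c) *$K_o(\mu)\ge\eta|\mu|_2^2$ for all $\mu$.*

(d) *$K_{o'}(\mu)\le(1+\eta)K_o(\mu)$ for all $\mu$ and all roots $o,o'$.*

PROOF. For complex $z$ with $|z|<1$, let $s=\sqrt{1-z^2}$ (principal branch), so that $0<|s|\le\sqrt2$. Let $p(x)$ be the neighbor of $x$ in the direction of $o$. Define an invertible matrix $A_o=A_o(z)$ by

$$A_oe_o=e_o,\qquad A_oe_x=se_x+zA_oe_{p(x)}\quad(x\ne o).$$

The vector $A_oe_x$ is supported on the path from $x$ to $o$. Its entry at distance $j$ from $x$ is $sz^j$, except at the root, where it is $z^j$. If the paths from $x$ and $y$ to $o$ meet at distance $i$ from $o$, then the bilinear product of $A_oe_x$ and $A_oe_y$ is

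$$z^{d(x,y)}\Big(s^2\sum_{j<i}z^{2j}+z^{2i}\Big)=z^{d(x,y)}.\tag{8}$$

Hence $A_o^TA_o$ does not depend on $o$, and $U(z)=A_{o'}(z)A_o(z)^{-1}$ is a real orthogonal matrix when $z$ is real.

Let $o=y_0,\dots,y_q=o'$ be the path between the two roots. For $x\neq o$ we have $A_o^{-1}e_x=(e_x-ze_{p(x)})/s$. It follows that $Ue_x=e_x$ off the path, and that

$$Ue_{y_0}=A_{o'}e_{y_0},\qquad Ue_{y_i}=sA_{o'}e_{y_i}-ze_{y_{i-1}}\quad(i\ge1).$$

So $|U(y_j,y_i)|$ is at most $2|z|^{j-i}$ for $j\ge i$, is at most 1 for $j=i-1$, and vanishes otherwise. Summing over diagonals gives $\|U(z)\|\le3/(1-|z|)$. By Cauchy's estimate there is a constant $C_\rho$, independent of the tree and of the roots, such that

$$\|U(z)-U(z')\|\le C_\rho|z-z'|\qquad\text{for }|z|,|z'|\le(1+\rho)/2.\tag{9}$$

The vectors $A_o(z)e_x=A_o(z)A_x(z)^{-1}e_x$ satisfy the same Lipschitz bound.

For $\alpha>0$, put

$$\varphi(w)=\rho\,[1-(1-w)^\alpha].$$

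This function is analytic in the unit disc and continuous on its closure. It has real Taylor coefficients, $\varphi(0)=0$ and $\varphi(1)=\rho$. On the closed disc, $|1-w|\le2$ and $|\arg(1-w)|\le\pi/2$. So the distance from $\varphi(w)$ to the segment $[0,\rho]$ tends to zero uniformly as $\alpha\to0$. By (9) we can fix $\alpha$, depending only on $\rho$ and $\eta$, so that

$$|\varphi(w)|\le(1+\rho)/2,\qquad\|U(\varphi(w))\|^2\le1+\eta\qquad(|w|\le1).\tag{10}$$

Consider the Hilbert space of power series with square summable coefficients in $\mathbb R^T$. Its norm is the $L_2$ norm on the unit circle. Let $\Pi_L$ be the orthogonal projection onto polynomials of degree less than $L$, and put

$$b(w)=L^{-1/2}(1+w+\dots+w^{L-1}),\qquad J_o\mu=\Pi_L\big[b(w)A_o(\varphi(w))\mu\big].$$

The polynomials $b(w)A_o(\rho)e_x$ are fixed by $\Pi_L$. By (8) they are unit vectors with inner products $\rho^{d(x,y)}$. Moreover,

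$$\|J_oe_x-bA_o(\rho)e_x\|^2\le\frac{C_\rho^2}{2\pi}\int_0^{2\pi}|b(e^{i\theta})|^2\,|\varphi(e^{i\theta})-\rho|^2\,d\theta.$$

Since $|b|^2$ is the Fejér kernel and $\varphi(1)=\rho$, the right side tends to zero as $L\to\infty$. Fix $L$ so that it is at most $\eta^2/9$. Then $|\langle J_oe_x,J_oe_y\rangle-\rho^{d(x,y)}|\le\eta$. Define

$$K_o(\mu)=\|J_o\mu\|^2+\eta|\mu|_2^2,\qquad\ell=2L.$$

Properties (a) and (c) and the first part of (b) follow from the construction. Because $\varphi^j$ vanishes to order $j$ at the origin, the coefficients of $J_oe_x$ are supported on vertices at distance less than $L$ from $x$. This gives the second part of (b). Finally, $U(\varphi(w))$ is analytic in $w$, so $J_{o'}\mu=\Pi_L[U(\varphi)J_o\mu]$, and (d) follows from (10). □

Applied to a path, (b) shows that $\rho^j\le2\eta$ for $j>\ell$.

**3. A uniformly convex norm for graphs of large girth.** Fix $\Delta\ge3$, $0<\rho<1$ and $0<\eta\le1/2$. Take $\ell$ from Lemma 2.1, and put

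$$M=2\Delta^{\ell+1},\qquad r=1+\frac1{1+\eta},\qquad\lambda=(1+\eta)^2(1+2\eta).$$

Note that $1<r<2$. Choose $t\in(0,1)$, then an integer $k$, then an integer $R$, so that

$$6Mt^{2-r}\le\eta^3,\qquad\frac{4M}{\eta t^4\sqrt k}\le\frac{\eta^2}{4M},\qquad\frac{k\ell}{t^4R}\le\frac{\eta^2}{4M}.\tag{11}$$

Let $G$ be a finite graph with degrees at most $\Delta$ and girth greater than $8R$. It need not be connected, and we put $\rho^\infty=0$. Each ball $B(o,2R)$ induces a tree whose distance agrees with that of $G$. So $K_o(x,y)$ is defined for $x,y\in B(o,R)$. If $B(o,R)$ and $B(o',R)$ meet, then $o'\in B(o,2R)$, and (a) and (d) give

$$K_{o'}(h)\le(1+\eta)K_o(h)\qquad\text{for $h$ supported in }B(o,R)\cap B(o',R).\tag{12}$$

3.1. *Definition of the norm.* Let $\sigma=(o_1,o_2,\dots)$ be a finite list of vertices, with repetitions allowed. Let $D$ be a random radius, uniform on $\{1,\dots,R\}$. The *cells* of $\sigma$ are the disjoint sets

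$$C_j=B(o_j,D)\setminus\bigcup_{i<j}B(o_i,D).$$

A vertex is *covered* by $\sigma$ if it lies in a cell. Put

$$Q_{\sigma,D}(\mu)=\sum_jK_{o_j}(\mu1_{C_j}),\qquad Q_\sigma(\mu)=\mathbb E\,Q_{\sigma,D}(\mu).$$

The matrix of $Q_{\sigma,D}$ has entries of modulus at most 2, which vanish at distance greater than $\ell$. A ball of radius $\ell$ has at most $\Delta^{\ell+1}$ vertices, so

$$0\le Q_{\sigma,D}(\mu)\le M|\mu|_2^2.\tag{13}$$

We define

$$\Phi(\mu)=\max_{\sigma\in G^k}Q_\sigma(\mu),\qquad\|\mu\|^2=\Phi(\mu)+\eta|\mu|_r^2.\tag{14}$$

Since $\Phi^{1/2}$ is a maximum of seminorms, (14) defines a norm on $\mathbb R^G$.

Say that a ball *separates* two vertices if it contains exactly one of them. By the triangle inequality,

$$\Pr[B(o,D)\text{ separates $x$ and }y]\le\ell/R\qquad\text{if }d(x,y)\le\ell.\tag{15}$$

The first lemma says that a list which covers a small set is nearly optimal for all vectors supported there.

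**LEMMA 3.1.** *Let $S\subset G$ and $\sigma\in G^k$, and let $p$ be the probability that some vertex of $S$ is not covered by $\sigma$. Then, for every $h$ supported in $S$,*

$$\Phi(h)\le(1+\eta)Q_\sigma(h)+M\big(p+k\ell|S|^2/R\big)|h|_2^2.$$

PROOF. Let $\sigma'\in G^k$. Join two points of $S$ when their distance is at most $\ell$, and let $\Gamma$ range over the resulting connected components. Call $D$ good if $\sigma$ covers $S$ and none of the $2k$ balls of $\sigma$ and $\sigma'$ separates two joined points. By (15), $D$ fails to be good with probability at most $p+k\ell|S|^2/R$.

Suppose $D$ is good. Each $\Gamma$ then lies in a single cell of $\sigma$. It also lies in a single cell of $\sigma'$, or else meets none. Distinct components are at distance greater than $\ell$, so both $Q_{\sigma,D}(h)$ and $Q_{\sigma',D}(h)$ split into sums over $\Gamma$. Applying (12) to each $h1_\Gamma$ gives $Q_{\sigma',D}(h)\le(1+\eta)Q_{\sigma,D}(h)$.

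For the other values of $D$, use (13). Then average over $D$ and maximize over $\sigma'$. □

The second lemma says that an optimal list covers the large coordinates.

**LEMMA 3.2.** *Suppose that $\sigma\in G^k$ attains the maximum $\Phi(\mu)$. Let $p_x$ be the probability that $x$ is not covered by $\sigma$. Then*

$$\eta\,p_x\,\mu_x^2\le4M|\mu|_2^2/\sqrt k.$$

PROOF. The cells are disjoint, so $\sum_j\mathbb E|\mu1_{C_j}|_2^2\le|\mu|_2^2$. Choose $j$ with $\mathbb E|\mu1_{C_j}|_2\le|\mu|_2/\sqrt k$, and let $\tau$ be the list obtained by deleting the $j$th entry of $\sigma$.

Each vertex outside $C_j$ keeps its center, or remains uncovered. So $Q_{\sigma,D}$ and $Q_{\tau,D}$ agree at $\mu-\mu1_{C_j}$. By (13), each of these two forms changes by at most $2M|\mu|_2|\mu1_{C_j}|_2$ between that vector and $\mu$. Therefore

$$Q_\tau(\mu)\ge Q_\sigma(\mu)-4M|\mu|_2^2/\sqrt k.$$

Now append $x$ at the end of $\tau$. This leaves the cells of $\tau$ unchanged and creates one new cell. The new cell contains $x$ whenever $\sigma$ does not cover $x$. By Lemma 2.1(c), the value at $\mu$ increases by at least $\eta p_x\mu_x^2$. The new list has length $k$, so its value is at most $Q_\sigma(\mu)$. □

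3.2. *Uniform convexity.*

**LEMMA 3.3.** *The norm (14) is 2-convex with constant $\lambda$.*

PROOF. Let $\mu$ have no zero coordinate, let $\sigma$ attain $\Phi(\mu)$, and let $h\in\mathbb R^G$. The function

$$\chi(s)=Q_\sigma(\mu+sh)+\eta|\mu+sh|_r^2$$

is smooth near 0. It satisfies $\chi(s)\le\|\mu+sh\|^2$, with equality at $s=0$. We claim that

$$\chi''(0)\ge2\|h\|^2/\lambda.\tag{16}$$

Scaling $\mu$ does not change $\chi''(0)$, so assume $|\mu|_r=1$. Then $|\mu|_2\le1$. Put $W=\sum_x|\mu_x|^{r-2}h_x^2$. Differentiation gives

$$\tfrac12\chi''(0)=Q_\sigma(h)+\eta(r-1)W+\eta(2-r)\Big(\sum_x|\mu_x|^{r-2}\mu_xh_x\Big)^2\ge Q_\sigma(h)+\eta(r-1)W.\tag{17}$$

Let $S=\{x:|\mu_x|\ge t\}$, so that $|S|\le t^{-2}$. Write $h_1=h1_S$ and $h_2=h-h_1$. Hölder's inequality and the definition of $S$ give

$$|h|_r^2\le W,\qquad|h_2|_2^2\le t^{2-r}W.\tag{18}$$

By Lemma 3.2 and (11), the probability that $\sigma$ fails to cover $S$ satisfies

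$$p\le\frac{4M}{\eta t^4\sqrt k}\le\frac{\eta^2}{4M}.$$

Lemma 3.1 and (11) now give $\Phi(h_1)\le(1+\eta)Q_\sigma(h_1)+\frac12\eta^2|h_1|_2^2$. By Lemma 2.1(c), $Q_\sigma(h_1)\ge(1-p)\eta|h_1|_2^2\ge\frac12\eta|h_1|_2^2$. Hence

$$\Phi(h_1)\le(1+2\eta)Q_\sigma(h_1).$$

Both $\Phi^{1/2}$ and $Q_\sigma^{1/2}$ are seminorms bounded by $M^{1/2}|\cdot|_2$, so

$$\Phi(h)\le(1+\eta)\Phi(h_1)+(1+\eta^{-1})M|h_2|_2^2,$$

$$Q_\sigma(h_1)\le(1+\eta)Q_\sigma(h)+(1+\eta^{-1})M|h_2|_2^2.$$

Combine the last three inequalities, using $\eta\le1/2$, and then apply (18) and (11):

$$\Phi(h)\le\lambda Q_\sigma(h)+6M\eta^{-1}|h_2|_2^2\le\lambda Q_\sigma(h)+\eta^2W.$$

Add $\eta|h|_r^2\le\eta W$. Since $1+\eta=(1+\eta)^2(r-1)\le\lambda(r-1)$, we get

$$\|h\|^2\le\lambda Q_\sigma(h)+\eta(1+\eta)W\le\lambda\,[Q_\sigma(h)+\eta(r-1)W].$$

Together with (17), this proves (16).

Now consider $\psi(s)=\|\mu+sh\|^2-s^2\|h\|^2/\lambda$ on the real line. Except for finitely many $s$, the vector $\mu+sh$ has no zero coordinate. At each nonexceptional point, (16) shows that $\psi$ is touched from below by a smooth function whose second derivative there is nonnegative. So for $c>0$, the sum of $\psi(s)+cs^2$ and an affine function has no local maximum at such a point. Letting $c\to0$, we see that $\psi$ is convex on each interval free of exceptional points.

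At an exceptional point the left derivative of $\psi$ is at most its right derivative, because the square of a norm is convex. Hence $\psi$ is convex on the whole line. The inequality $\psi(1)+\psi(-1)\ge2\psi(0)$ is (3) with constant $\lambda$. It extends to all $\mu$ by continuity. □

We can now state the finite-dimensional form of our result.

**THEOREM 3.4.** *Let $\Delta\ge3$, $0<\rho<1$ and $0<\delta<1$. There is $g$ such that the following holds for every finite graph $G$ with degrees at most $\Delta$ and girth at least $g$. There are a finite-dimensional space $Y_G$, 2-convex with constant $1+\delta$, and unit vectors $u_x\in Y_G$ and $v_x\in Y_G^*$ such that, for all $x,y\in G$, both $\|u_x-u_y\|^2$ and $\|v_x-v_y\|^2$ lie within $\delta$ of $2-2\rho^{d(x,y)}$.*

PROOF. Let $Y_G$ be $\mathbb R^G$ with the norm (14). The constants in $O(\eta)$ below are absolute. In particular $\lambda=1+O(\eta)$.

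Lemma 2.1(b) gives $\|e_x\|^2=1+O(\eta)$; for the lower bound, take a list starting with $x$. Let $x\ne y$ and $\beta=\rho^{d(x,y)}$. If $x$ and $y$ lie in the same cell, then

$$Q_{\sigma,D}(e_x\pm e_y)\le2\pm2\beta+8\eta.\tag{19}$$

Otherwise the left side is at most $2+4\eta\le4$. If $d(x,y)>\ell$, then $\beta\le2\eta$, so (19) always holds. If $d(x,y)\le\ell$ and no ball separates $x$ and $y$, then they share a cell or are both uncovered, so (19) again holds. By (15), it fails with probability at most $k\ell/R\le\eta/4$. Since $|e_x\pm e_y|_r^2\le4$, we obtain $\|e_x\pm e_y\|^2\le2\pm2\beta+13\eta$.

Put $u_x=e_x/\|e_x\|$. Then $\|u_x\pm u_y\|^2\le2\pm2\beta+O(\eta)$. By Lemma 3.3, the sum of these two squared norms is at least $4-O(\eta)$. Hence

$$\|u_x\pm u_y\|^2=2\pm2\beta+O(\eta).$$

Let $v_x$ be a unit functional with $v_x(u_x)=1$. Inequality (5) with $a=u_x$ and $h=\pm u_y$ gives $v_x(u_y)=\beta+O(\eta)$. Then (7), evaluated at $u_x\pm u_y$, gives

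$$\|v_x\pm v_y\|^2\ge2\pm2\beta-O(\eta).$$

The dual space is 2-smooth with constant $\lambda$, so the sum of these two squared norms is at most $4+O(\eta)$. Both inequalities are therefore equalities up to $O(\eta)$. Take $\eta$ small enough and $g=8R+1$. □

3.3. *Empirical means.* In the space $Y_G^*$, the norm of an average can be computed almost as in a Hilbert space.

**LEMMA 3.5.** *In the setting of Theorem 3.4, every probability measure $\nu$ on $G$ satisfies*

$$\Big|\ \Big\|\sum_x\nu(x)v_x\Big\|^2-\sum_{x,y}\nu(x)\nu(y)\rho^{d(x,y)}\Big|\le6\delta.$$

PROOF. Let $v,v'$ be independent copies of $v_x$, with $x$ distributed according to $\nu$. Put $w=\mathbb Ev$, $V=\mathbb E\|v-w\|^2$ and $A=\mathbb E\|v-v'\|^2$. We use (6) with constant $1+\delta$.

Taking $a=w$ and $h=-v$ gives $V\le1+\delta-\|w\|^2$. Applying (6) to the independent centered increments $v-w$ and $v'-w$ gives

$$A\le(2+\delta)V\le2-2\|w\|^2+4\delta,$$

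$$\mathbb E\|v+v'\|^2\le4\|w\|^2+2(1+\delta)V\le2+2\|w\|^2+6\delta.$$

Inequality (2) with $a=v+v'$ and $h=v-v'$ gives $\|v+v'\|^2+\|v-v'\|^2\ge4-4\delta$. So $A\ge2-2\|w\|^2-10\delta$. Thus $\|w\|^2$ is within $5\delta$ of $1-A/2$. By Theorem 3.4, $1-A/2$ is within $\delta/2$ of the double sum. □

PROOF OF THEOREM 1.1. Consider all $\Delta$, all rational $\rho,\delta\in(0,1)$ with $1+\delta\le\kappa$, and all graphs, up to isomorphism, to which Theorem 3.4 applies with these parameters. This gives countably many spaces $Y_G$. Let $E$ be the $l_2$-sum of countably many copies of each $Y_G^*$. Then $E$ is separable and 2-smooth with constant $\kappa$, and $E^*$ is 2-convex with constant $\kappa$. Each of $E$ and $E^*$ is isometric to the $l_2$-sum of countably many copies of itself.

If $\pi$ is uniform on a graph with degrees at most $\Delta$, then for every $j$,

$$\sum_{x,y}\pi(x)\pi(y)\rho^{d(x,y)}\le\rho^j+\Delta^{j+1}/|G|.\tag{20}$$

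So the left side tends to zero as $|G|\to\infty$.

Take $\delta$ small, and then $\rho$ with $\rho^n\ge1-\delta$. A finite $\Delta$-regular graph has at least as many vertices as its girth. So for large girth, Lemma 3.5 and (20) show that $w=\sum_x\pi(x)v_x$ satisfies $\|w\|^2\le7\delta$. Put

$$f(x)=\frac{v_x-w}{1+\|w\|}.\tag{21}$$

Then $\pi f=0$ and $\|f\|_\infty\le1$. The vertices $X_1,\dots,X_n$ are within distance $n$ of each other. Lemma 3.5, applied to the empirical measure of $X_1,\dots,X_j$, gives

$$\Big\|j^{-1}\sum_{i=1}^jf(X_i)\Big\|\ge\frac{\sqrt{1-7\delta}-\sqrt{7\delta}}{1+\sqrt{7\delta}}\qquad(1\le j\le n).$$

The right side is at least $\gamma$ when $\delta$ is small enough. □

**4. Expanders in a uniformly convex space.** This section proves Theorem 1.2. For a graph to which Theorem 3.4 applies, let $F:G\to Y$ denote $x\mapsto v_x$ if $Y=E$, and $x\mapsto u_x$ if $Y=E^*$. We always take $\rho=1-\delta$, with $\delta$ rational and $1+\delta\le\kappa$. Then $F$ takes values in the unit sphere, and

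$$\|F(x)-F(y)\|^2\le3\delta\ \text{ on edges},\qquad\|F(x)-F(y)\|^2\ge2-\delta-2\rho^{d(x,y)}\ \text{ for all }x,y.\tag{22}$$

PROOF OF (i). For $j\ge1$, choose $\delta_j\le4^{-j}/3$, and let $g_j$ be the corresponding girth. On each $G_m$ of girth at least $g_j$, (22) gives a $2^{-j}$-Lipschitz map $F^{(j)}$. There is $d_j\ge j$, independent of $m$, such that

$$d(x,y)\ge d_j\quad\Longrightarrow\quad\|F^{(j)}(x)-F^{(j)}(y)\|\ge1.$$

Only finitely many $G_m$ have girth less than $g_j$. On these put $F^{(j)}=0$, and increase $d_j$ beyond their diameters. The implication then holds for every $m$.

Choose $x_m\in G_m$ and put $F_m(x)=(F^{(j)}(x)-F^{(j)}(x_m))_{j\ge1}$. This is a 1-Lipschitz map into the $l_2$-sum of copies of $Y$, which is isometric to $Y$. The lower bound holds with $\omega(d)=|\{j:d_j\le d\}|^{1/2}$. □

PROOF OF (ii). Fix $\delta$ and the corresponding $g$. Delete one edge from each cycle of $G_m$ of length less than $g$. This removes $o(|G_m|)$ edges, and Theorem 3.4 applies to the remaining graph. By (20) and (22), the left side of (4) is at least $2-\delta-o(1)$. Since $F$ is bounded, the sum on the right side is at most $3\delta+o(1)$. Now let $\delta\to0$. □

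The hypothesis of (ii) holds for every sequence of Ramanujan graphs of a fixed degree and growing size [Abért, Glasner and Virág (2016)]. So no such sequence is a superexpander. In a uniformly random $\Delta$-regular graph, the number of cycles of each fixed length is bounded in probability [Bollobás (1980)]. So for these graphs the best constant in (4) tends to infinity in probability.

PROOF OF (iii). Suppose that $\Theta$ is a uniform homeomorphism from the unit sphere of $Y$ onto a subset of a Hilbert space. Then there is $c>0$ such that $\|\Theta a-\Theta a'\|\ge c$ whenever $\|a-a'\|\ge1$. For $\delta$ small enough, we also have $\|\Theta a-\Theta a'\|\le c/4$ whenever $\|a-a'\|^2\le3\delta$.

On the LPS graphs, (4) holds for $\Theta\circ F$ with $C=4$. By (20) and (22), its left side is at least $c^2(1-o(1))$, while its right side is at most $c^2/4$. This is a contradiction. □

**5. Consequences for simulation.** In the two-phase scheme of Aldous (1987), analyzed in Section 5 of Lezaud (1998), the mixing time is paid once, as a burn-in. The observation period then depends only on the spectral gap. For functions with values in $E$, the mixing time governs the observation period as well.

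Say that a chain has mixing time at most $m$ if $\|P^m(x,\cdot)-\pi\|_{TV}\le1/4$ for every $x$. Define

$$\mathcal R(m,n)=\sup\ \mathbb E_\pi\Big\|n^{-1}\sum_{i=1}^nf(X_i)\Big\|^2.$$

The supremum runs over all finite irreducible reversible chains with $\varepsilon(P)\ge1/4$ and mixing time at most $m$, and over all $f:G\to E$ with $\pi f=0$ and $\|f\|_\infty\le1$. For a Hilbert space, the spectral theorem bounds the same quantity by $8/n$, whatever $m$ may be.

**THEOREM 5.1.** *Let $E$ be the space constructed in Section 3.3. If $n$ is a positive multiple of $m$, then*

$$\frac m{4n}\le\mathcal R(m,n)\le\frac{16\kappa m}n.$$

PROOF. The upper bound is the usual martingale argument, and it does not use the gap. On centered functions, $P^m$ contracts the uniform norm by a factor $1/2$. So $u=\sum_{j\ge0}P^{jm}f$ satisfies $f=u-P^mu$, $\|u\|_\infty\le2$ and $\|P^mu\|_\infty\le1$.

Let $Z_1,\dots,Z_N$, with $N=n/m$, be the states visited at the times of one residue class modulo $m$. Then

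$$\sum_{i=1}^Nf(Z_i)=u(Z_1)+\sum_{i=2}^N[u(Z_i)-P^mu(Z_{i-1})]-P^mu(Z_N).$$

Apart from the last term, this is a sum of $N$ martingale differences of norm at most 3. By (6), the $L_2$ norm of the whole sum is at most $3\sqrt{\kappa N}+1\le4\sqrt{\kappa N}$. Adding the $m$ classes gives the upper bound.

For the lower bound, take $\delta$ small and $\rho$ with $\rho^m\ge1-\delta$. Let $P$ be the walk on a large LPS graph, and define $f$ by (21), so that $\|w\|^2\le7\delta$. Consider the chain which follows $P$ with probability $4^{-1/m}$, and otherwise draws a new state from $\pi$. It is reversible, its gap exceeds $1/4$, and its mixing time is at most $m$.

If $|i-j|<m$, then with probability at least $1/4$ no new state is drawn between times $i$ and $j$. In that case $d(X_i,X_j)\le m$. There are at least $nm$ such ordered pairs $(i,j)$, so Lemma 3.5 gives

$$\mathbb E_\pi\Big\|n^{-1}\sum_{i=1}^nv_{X_i}\Big\|^2\ge\frac{(1-\delta)m}{4n}-6\delta.$$

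Since $\|f(x)-v_x\|\le2\sqrt{7\delta}$, letting $\delta\to0$ completes the proof. □

EXAMPLE. On a general state space, a single chain exhibits every slow rate. Let $\Omega$ be the product of all the LPS graphs, and run independent simple random walks simultaneously in all coordinates. This chain is reversible for the product measure $\pi$, although it is not Harris recurrent. Products of eigenfunctions show that its operator has norm at most $\sqrt5/3$ on the centered functions of $L^2(\pi)$.

Let $a_n\to0$ with $0\le a_n\le1/4$. Choose $0=n_0<n_1<\cdots$ so that $a_n\le2^{-j-2}$ for $n>n_j$. For each $j\ge1$, Theorem 1.1 with horizon $n_j$ and $\gamma=1/2$ gives a function $f_j$ of one coordinate of $\Omega$. Put $f=(2^{-j}f_j)_{j\ge1}$. This is a continuous function from $\Omega$ to $E$, with $\pi f=0$ and $\|f\|_\infty\le1$. For $n_{j-1}<n\le n_j$, its $j$th component shows that every trajectory satisfies

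$$\Big\|n^{-1}\sum_{i=1}^nf(X_i)\Big\|\ge2^{-j-1}\ge a_n.$$

So, despite the spectral gap, the law of large numbers for this chain can be arbitrarily slow. For independent samples from $\pi$, the same function satisfies the bound of Pinelis.
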